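# The central limit problem for quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many hypotheses about a large number of independent systems. Suppose that each system carries negligible information and that the total information stays bounded. For classical observations, Le Cam showed that only Gaussian and Poisson experiments and their products survive in the limit.

We prove the quantum counterpart, with no restriction on the dimensions, ranks or spectra of the states, and without assuming identical systems. Along subsequences, quantum channels convert the product states, in both directions and with vanishing error, into a Gaussian part and an independent Poisson cloud of quantum particles. The experiment is asymptotically Gaussian if and only if an explicit fourth-moment sum tends to zero. For two hypotheses, the Gaussian part is unique and is labelled by a finite measure on $[0,1]$, and the limiting error curves are exactly the limits of Poisson error curves. We also obtain local asymptotic normality in Le Cam distance, on compact sets of local parameters, for every i.i.d. model whose square root is differentiable in Hilbert–Schmidt norm.

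The main tool is a dimension-free form of Petz's sufficiency theorem. A channel that nearly preserves the pairwise affinities of a fixed number of states can nearly be reversed on them.

## 1. Introduction

Suppose that many independent systems are observed, and that their states depend on which of finitely many hypotheses is true. If each system reveals very little, most details of the individual states should be washed out. The central limit problem asks what remains.

The classical answer is known. The log-likelihood ratio is a sum of small independent terms, so the theorems of Lévy–Khintchine and Lindeberg–Feller apply. Le Cam turned them into statements about experiments [25, 20]. Every limit is the product of a Gaussian experiment and a Poisson experiment, and a Lindeberg condition decides whether the Poisson factor is absent. The approximation is realized by randomizations of the data, so it holds for all bounded decision problems at once.

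In quantum hypothesis testing, much is known for $n$ copies of a fixed pair of states. The error exponent is given by quantum Stein's lemma [18, 28]. Li [26] and Tomamichel and Hayashi [30] found the second-order term, and Li compared this refinement to the central limit theorem. The third-order term was settled by Cheng and Liu [7] and Grootveld and Wilde [14]. In these results the information grows with $n$, and the answer is governed by the classical distributions of Nussbaum and Szkoła [27].

When the information is bounded, these distributions still give the minimal total error within a factor of two [27, 7], but they do not determine the limit. Compare $n$ copies of two pure states of squared overlap $1-c/n$ with $n$ classical observations, each of which reveals the hypothesis with probability $c/n$ and is blank otherwise. The Nussbaum–Szkoła likelihood ratios have the same laws. Yet the minimal sums of the two errors tend to $1-\sqrt{1-e^{-c}}$ and $e^{-c}$, respectively.

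For independent systems, this regime has mainly been studied through local asymptotic normality of smooth i.i.d. models. Convergence by means of channels was proved by Kahn and Guţă [22] for faithful finite-dimensional states with simple spectrum. It was later proved for pure states [4] and for low-rank states [23]. More general results use weaker notions of convergence [15, 33]. Poisson states appear in the work of Tsang [31] and of Chen and Junge [6]. To our knowledge, no general theorem has shown that these two types exhaust the possibilities, or has given an exact condition for a Gaussian limit.

In this paper we prove both statements in Le Cam distance. The systems may differ from one another and may have unbounded or infinite dimension. For two product states $\bigotimes_j\rho_j$ and $\bigotimes_j\sigma_j$ in the regime above, the quantum Lindeberg condition is
$$\sum_j\operatorname{Tr}\bigl(\rho_j^{1/4}-\sigma_j^{1/4}\bigr)^4\to0 .$$
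It holds in the pure-state example and fails in the classical one. Classically, the Gaussian limits for two hypotheses form a one-parameter family. Here they are labelled by a measure on $[0,1]$, which records how the information is distributed over temperatures.

Section 2 states the main results, and Section 3 proves them. Section 4 treats two hypotheses, and Section 5 treats i.i.d. models. Section 6 contains some remarks. The technical lemmas are proved in the Appendix.

## 2. Limit theorems

States are density operators on separable Hilbert spaces, and channels are completely positive trace-preserving maps. We write $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|$ for the operator norm, and $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. The *affinity* of two states is $\operatorname{aff}(\rho,\sigma)=\operatorname{Tr}\rho^{1/2}\sigma^{1/2}$.

Fix a finite set $\Theta$ of hypotheses containing $0$. An *experiment* is a family $\mathcal E=(\rho_\theta)_{\theta\in\Theta}$ of states on one space. Given another experiment $\mathcal F=(\sigma_\theta)$, put
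$$d(\mathcal E,\mathcal F)=\inf_\Lambda\sup_\theta\|\Lambda(\rho_\theta)-\sigma_\theta\|_1,\qquad \Delta(\mathcal E,\mathcal F)=\max\{d(\mathcal E,\mathcal F),d(\mathcal F,\mathcal E)\},$$
where $\Lambda$ ranges over channels. We identify experiments at Le Cam distance $\Delta=0$ and work in the completion of the resulting metric space. Tensor products extend to the completion by continuity.

For $\Theta=\{0,1\}$, the *error curve* is
$$\beta_{\mathcal E}(\varepsilon)=\min\{\operatorname{Tr}\rho_1T:\ 0\le T\le1,\ \operatorname{Tr}\rho_0(1-T)\le\varepsilon\},\qquad 0<\varepsilon<1 .$$
It is convex in $\varepsilon$, and tests can be pulled back through channels. Hence, for fixed $\varepsilon$, it is uniformly continuous with respect to $\Delta$.

**Definition 1.** An *array* consists, for each $n$, of finitely many experiments $(\rho_{\theta j})_{\theta\in\Theta}$ indexed by sites $j$. We suppress $n$ in the notation, and put
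$$\mathcal E_n=\Bigl(\bigotimes_j\rho_{\theta j}\Bigr)_{\theta},\qquad A_\theta=\bigoplus_j\rho_{\theta j},\qquad v_\theta=A_\theta^{1/2}-A_0^{1/2},\qquad h_j^2=\sum_\theta\|\rho_{\theta j}^{1/2}-\rho_{0j}^{1/2}\|_2^2 .$$
The array is *null* if $\max_jh_j\to0$. It is *bounded* if $\sup_n\sum_jh_j^2<\infty$.

For a bounded null array, the affinities of $\mathcal E_n$ are
$$\exp\bigl(-\tfrac12\|v_\theta-v_{\theta'}\|_2^2\bigr)+o(1).\tag{1}$$
A null array is bounded exactly when no two hypotheses become perfectly distinguishable along a subsequence.

**Gaussian experiments.** Let $b$ be the annihilation operator of an oscillator, and let $W(z)=e^{zb^*-\bar zb}$. For $0\le q<1$, the displaced thermal state is $\Phi(q,z)=(1-q)W(z)q^{b^*b}W(z)^*$. A *finite Gaussian experiment* has states $\bigotimes_{k=1}^r\Phi(q_k,z_{\theta k})$, with $z_{0k}=0$. Its *spectral measure* is the matrix-valued measure
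$$\mu^{\theta\theta'}=\sum_k\frac{1-\sqrt{q_k}}{1+\sqrt{q_k}}\;\bar z_{\theta k}z_{\theta'k}\,\delta_{q_k}.$$
Undisplaced modes can be added or discarded, and modes with equal $q$ can be mixed unitarily. So $\mu$ determines the experiment, which we denote by $\mathcal G_\mu$. Its affinities are
$$\exp\bigl\{-(\mu^{\theta\theta}+\mu^{\theta'\theta'}-2\operatorname{Re}\mu^{\theta\theta'})([0,1])\bigr\}.\tag{2}$$

Let $\mathcal M$ be the set of finite measures on $[0,1]$ with values in positive semidefinite $\Theta\times\Theta$ matrices whose row $0$ vanishes. We give it the weak topology. An array also has spectral measures in $\mathcal M$. If $\Pi_\lambda$ are the eigenprojectors of $A_0$, put
$$\mu_n^{\theta\theta'}=\sum_{\lambda'<\lambda}\operatorname{Tr}(\Pi_\lambda v_\theta\Pi_{\lambda'}v_{\theta'})\,\delta_{\lambda'/\lambda}+\frac12\sum_\lambda\operatorname{Tr}(\Pi_\lambda v_\theta\Pi_\lambda v_{\theta'})\,\delta_1 .\tag{3}$$

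**Theorem 2 (Lindeberg–Feller theorem).**

(a) *The map $\mu\mapsto\mathcal G_\mu$ extends continuously to all of $\mathcal M$.*

(b) *For a bounded null array, there exist finite Gaussian experiments $\mathcal F_n$ with $\Delta(\mathcal E_n,\mathcal F_n)\to0$ if and only if*
$$L_n:=\sum_j\sum_\theta\operatorname{Tr}\bigl(\rho_{\theta j}^{1/4}-\rho_{0j}^{1/4}\bigr)^4\to0.$$
*In that case $\Delta(\mathcal E_n,\mathcal G_{\mu_n})\to0$.*

Mass at $q=0$ corresponds to coherent states. Commuting arrays have all their mass at $q=1$, which therefore corresponds to a classical normal shift.

**Poisson experiments.** Let $\nu=(\nu_\theta)$ be positive semidefinite matrices on a finite-dimensional space $\mathcal K$, with arbitrary traces. The *Poisson experiment* $\mathcal P(\nu)$ has the states
$$e^{-\operatorname{Tr}\nu_\theta}\bigoplus_{N\ge0}\frac{\nu_\theta^{\otimes N}}{N!}\quad\text{on }\bigoplus_{N\ge0}\mathcal K^{\otimes N}.$$
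One receives a Poisson number of particles, each in the state $\nu_\theta/\operatorname{Tr}\nu_\theta$. The affinities are
$$\exp\bigl(-\tfrac12\|\nu_\theta^{1/2}-\nu_{\theta'}^{1/2}\|_2^2\bigr).\tag{4}$$
Sorting and shuffling the particles shows that $\mathcal P(\nu\oplus\nu')=\mathcal P(\nu)\otimes\mathcal P(\nu')$.

Many weakly informative particles can imitate a Gaussian experiment, and the following condition excludes this. Call a sequence $(\nu_n)$ *tight* if $\|\nu_{n\theta}^{1/2}-\nu_{n0}^{1/2}\|_2$ is bounded and, for every $\varepsilon>0$, there are projectors $e_n$ with
$$\sup_n\operatorname{Tr}\nu_{n0}e_n<\infty,\qquad \limsup_n\max_\theta\bigl\|(\nu_{n\theta}^{1/2}-\nu_{n0}^{1/2})(1-e_n)\bigr\|_2\le\varepsilon .$$
In words, nearly all the information is carried by a bounded expected number of particles.

**Theorem 3 (Lévy–Khintchine decomposition).** *For every bounded null array there are a subsequence, a measure $\mu\in\mathcal M$ and a tight sequence $(\nu_n)$ such that, along the subsequence,*
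$$\Delta\bigl(\mathcal E_n,\ \mathcal G_\mu\otimes\mathcal P(\nu_n)\bigr)\to0.\tag{5}$$
*Conversely, for every $\mu\in\mathcal M$ and every tight $(\nu_n)$, some bounded null array satisfies (5).*

For two hypotheses, Section 4 shows that $\mu$ is unique. In the proofs we construct channels in one direction only. The next theorem supplies the other direction.

**Theorem 4 (dimension-free recovery).** *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $|\Theta|$, with the following property. Suppose that states $(\rho_\theta)_{\theta\in\Theta}$ and a channel $\Lambda$ satisfy*
$$\operatorname{aff}(\Lambda\rho_\theta,\Lambda\rho_{\theta'})\le\operatorname{aff}(\rho_\theta,\rho_{\theta'})+\eta\qquad\text{for all }\theta,\theta'.$$
*Then some channel $\mathcal R$ satisfies $\|\mathcal R\Lambda\rho_\theta-\rho_\theta\|_1\le\varepsilon$ for all $\theta$.*

The exact case for faithful states is due to Petz [29]. The approximate versions for the affinity in [5, 32] involve inverse eigenvalues of the states, so they degenerate for large products.

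## 3. Proof of main results

### 3.1. Preparations

We use the following known facts.

**(F1)** For $S,T\ge0$, $0<a\le1$ and $p\ge1$, we have $\|S^a-T^a\|_{p/a}\le\|S-T\|_p^a$ [1]. For states, $\|\rho-\sigma\|_1\le2\|\rho^{1/2}-\sigma^{1/2}\|_2$. For rectangular matrices, $\|(SS^*)^{1/2}-(TT^*)^{1/2}\|_2\le\sqrt2\|S-T\|_2$ [2].

**(F2)** The functions $\operatorname{Tr}\rho^s\sigma^{1-s}$, for $0<s<1$, and $\operatorname{Tr}(\rho^{1/4}\sigma^{1/4})^2$ do not decrease under channels [17, 3]. By (F1) and Hölder's inequality, they are therefore uniformly continuous with respect to $\Delta$.

**(F3)** In finite dimension, the relative entropy satisfies [10, 19]
$$D(\rho\|\sigma)=\int_1^\infty\bigl(\gamma^{-1}\operatorname{Tr}(\rho-\gamma\sigma)_++\gamma^{-2}\operatorname{Tr}(\sigma-\gamma\rho)_+\bigr)d\gamma .$$
For faithful $\sigma$ and any channel $\Lambda$, there is a channel $\mathcal R$ such that for all $\rho$ [21]
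$$D(\rho\|\sigma)-D(\Lambda\rho\|\Lambda\sigma)\ge-2\log\|\rho^{1/2}(\mathcal R\Lambda\rho)^{1/2}\|_1 .$$

**(F4)** Triangular truncation is bounded for $\|\cdot\|_4$, uniformly in the dimension [12]. Let $\mathsf QX=AXA^{-1}$ with $A>0$. If $\varphi$ is the indicator of a half-line, then $\varphi(\mathsf Q)$ is a corner of a triangular truncation. Hence, for every $\varphi$ of bounded variation,
$$\|\varphi(\mathsf Q)X\|_4\le C(\|\varphi\|_\infty+\operatorname{Var}\varphi)\|X\|_4 .$$

**(F5)** On finitely many oscillators, pointwise convergence of the characteristic functions of states to that of a state impl convergence in trace norm [8, 24].

For a word $(\theta_1,\dots,\theta_k)$, define the *Hellinger transform*
$$H_{\mathcal E}(s)=\operatorname{Tr}\rho_{\theta_1}^{s_1}\cdots\rho_{\theta_k}^{s_k}$$
on the tube $\{\operatorname{Re}s_l>0,\ \sum_ls_l=1\}$. For two letters, it is the moment generating function of the Nussbaum–Szkoła log-likelihood ratio. For faithful states, its boundary values are cocycle moments of the kind used in [15]. It is holomorphic, and Hölder's inequality bounds it by $1$.

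Two sequences of experiments *match* if, for every word, the difference of their transforms tends to zero pointwise. By Vitali's theorem, it suffices to check real $s$. So, by (F1), changing the states by $o(1)$ in trace norm does not affect matching.

**Lemma 5.** *If channels $\Lambda_n$ increase each affinity of $\mathcal E_n$ by $o(1)$, then $\mathcal E_n$ and $\Lambda_n\mathcal E_n$ match. In particular, $\Delta(\mathcal E_n,\mathcal F_n)\to0$ implies that $\mathcal E_n$ and $\mathcal F_n$ match.*

**Lemma 6.** *If the sequences $(\rho_\theta)$ and $(\sigma_\theta)$ match, then for all fixed real $c_\theta$,*
$$\operatorname{Tr}\Bigl(\sum_\theta c_\theta\rho_\theta\Bigr)_+-\operatorname{Tr}\Bigl(\sum_\theta c_\theta\sigma_\theta\Bigr)_+\to0.$$

These two lemmas hold for arbitrary sequences of experiments. We now turn to arrays. Write $\xi=A_0^{1/2}$, and write $X\approx Y$ when $\|X-Y\|_2\to0$.

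We may assume that all sites are finite-dimensional and all states faithful. To see this, replace $\rho_{\theta j}^{1/2}$ by the normalization of $P\rho_{\theta j}^{1/2}P+\eta P$, where $P$ is a finite-rank projector commuting with $\rho_{0j}$. For each $n$, taking $P$ large and then $\eta$ small makes the changes in $\mathcal E_n$, $v_\theta$, $L_n$ and $\mu_n$ arbitrarily small.

**Lemma 7.** *Let $\xi>0$ be a matrix, let $\varepsilon>0$, and suppose that $w\xi=y\xi^{1/2}+r$. There is $x$ with*
$$\|x\|\le2\varepsilon,\qquad\|(x-w)\xi\|_2\le3\|r\|_2+3\|y\|_4\bigl(\|w\xi\|_2/\varepsilon\bigr)^{1/2}.$$
*It can be chosen Hermitian if $w$ is, and block diagonal if $w$ and $\xi$ are.*

**Lemma 8.** *Let $\xi>0$ be a matrix, let $v_\theta$ be Hermitian, and put $h^2=\sum_\theta\|v_\theta\|_2^2$. For $\tau\in\{1,\frac12,\frac13,\dots\}$ there are projectors $E_\tau\le F_\tau$, with $E_\tau$ increasing as $\tau$ decreases, such that*
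$$\|v_\theta(1-E_\tau)\xi^{-1/2}\|_4^4\le6\tau h^2,\qquad\|\xi F_\tau\|_2^2\le3\tau^{-3}h^2,\qquad\|(1-F_\tau)\xi F_\tau\|_2^2\le3\tau h^2.$$

**Lemma 9.** *For a bounded null array, let $x_1,\dots,x_r$ be block-diagonal operators with $\|x_k\|\to0$ and $\operatorname{Tr}(A_\theta-A_0)x_k^*\to z_{\theta k}$. Suppose that $0\le q_k<1$ and that, for all complex $\alpha_k,\beta_k$,*
$$\limsup_n\Bigl\|\sum_k(\alpha_kx_k+\beta_kx_k^*)\xi\Bigr\|_2^2\le\sum_k\frac{|\alpha_k|^2+q_k|\beta_k|^2}{1-q_k}.\tag{6}$$
*Then $d(\mathcal E_n,\mathcal G)\to0$, where $\mathcal G$ has the states $\bigotimes_k\Phi(q_k,z_{\theta k})$.*

### 3.2. Proof of the recovery theorem

Consider any sequence of instances with $\eta_n\to0$. By Stinespring's theorem and approximation in trace norm, we may assume that $\Lambda$ is a partial trace and that the states are finite-dimensional and faithful.

Let $\bar\rho$ be the average of the $\rho_\theta$. Apply the integral formula of (F3) to $D(\rho_\theta\|\bar\rho)$ and to $D(\Lambda\rho_\theta\|\Lambda\bar\rho)$. By Lemmas 5 and 6, the difference of the integrands tends to zero pointwise. Since $\rho_\theta\le|\Theta|\bar\rho$, both integrands are at most $\gamma^{-1}1_{\gamma\le|\Theta|}+\gamma^{-2}$. So the difference of the relative entropies tends to zero. The recovery channel of (F3) for $\bar\rho$ and $\Lambda$ then works for all $\theta$. ∎

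We shall use Theorem 4 in the following form: *if $d(\mathcal E,\mathcal F)$ is small and the affinities of $\mathcal E$ and $\mathcal F$ are close, then $\Delta(\mathcal E,\mathcal F)$ is small, uniformly over all experiments.*

### 3.3. Proof of the Gaussian limit theorem

Call an array *diffuse* if, for every $\theta$,
$$v_\theta\approx y_\theta\xi^{1/2}+\xi^{1/2}y_\theta^*\quad\text{with }\|y_\theta\|_4\to0.$$
The reduction to faithful states preserves this property. It is implied by $L_n\to0$: take $y_\theta=A_\theta^{1/4}-A_0^{1/4}$, and note that the remainder is $y_\theta^2$.

**Step 1: diffuse arrays converge.** Let a bounded null array be diffuse, with $\mu_n\to\mu$. We show that $\mathcal E_n$ has a limit that depends only on $\mu$.

Let $\mathsf QX=A_0XA_0^{-1}$. Then $v_\theta\approx(y_\theta+\mathsf Q^{1/4}y_\theta^*)\xi^{1/2}$. The functions $1/(1+\sqrt q)$ and $q^{1/4}/(1+\sqrt q)$ have bounded variation on $(0,\infty)$. By (F4), for every interval or point $J$,
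$$1_J(\mathsf Q)(1+\mathsf Q^{1/2})^{-1}v_\theta\approx y\,\xi^{1/2}\quad\text{for some $y$ with }\|y\|_4\to0.\tag{7}$$

Fix $\varepsilon>0$. Partition $[0,1]$ into intervals $I$ of length at most $\varepsilon$, cutting only at points that are not atoms of $\mu$. Let $q_I\in(0,1)$ be the right endpoint of $I$, except that we use the left endpoint for the last interval. If the partition is fine enough, then for all $q\in I$,
$$\frac1{(1+\sqrt q)^2}\le\frac{1+\varepsilon}{(1+\sqrt{q_I})^2},\qquad\frac q{(1+\sqrt q)^2}\le\frac{(1+\varepsilon)q_I}{(1+\sqrt{q_I})^2}.\tag{8}$$
Put $\mu^\varepsilon=(1+\varepsilon)^{-1}\sum_I\mu(I)\delta_{q_I}$. We claim that $d(\mathcal E_n,\mathcal G_{\mu^\varepsilon})\to0$. In proving this we may pass to subsequences.

The *bands* are the sets $I\setminus\{1\}$ and the set $\{1\}$, which we attach to the last interval. For each band $J$, assume that the Gram matrix of the vectors $1_J(\mathsf Q)v_\theta$ converges. Choose linear combinations $e_k$ of these vectors, with coefficients independent of $n$, that are asymptotically orthonormal and asymptotically span them. For $J=\{1\}$ the vectors are Hermitian. There we use real coefficients and afterwards divide each $e_k$ by $\sqrt2$. By (3),
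$$\sum_{k\text{ attached to }I}\langle v_\theta,e_k\rangle\langle e_k,v_{\theta'}\rangle\to\mu^{\theta\theta'}(I).\tag{9}$$

For $k$ attached to $I$, put $q_k=q_I$ and define $x_k$ by
$$x_k\xi+\xi x_k=c_Ie_k,\qquad c_I^2=\frac{1+\sqrt{q_I}}{(1+\varepsilon)(1-\sqrt{q_I})}.$$
Then $x_k\xi=c_I(1+\mathsf Q^{1/2})^{-1}e_k$ and $x_k^*\xi=c_I(1+\mathsf Q^{1/2})^{-1}e_k^*$. Taking adjoints maps the spectral subspace of $\mathsf Q$ for $J$ onto that for $1/J$. These subspaces are mutually orthogonal, except that the two coincide for $J=\{1\}$. Hence (8) gives (6), where on the band $\{1\}$ we use $\frac12|\alpha+\beta|^2\le|\alpha|^2+|\beta|^2$.

By (7), Lemma 7 applies to the Hermitian operators $x_k+x_k^*$ and $i(x_k-x_k^*)$. We can thus arrange that $\|x_k\|\to0$, while changing $x_k\xi$ and $x_k^*\xi$ by $o(1)$ in $\|\cdot\|_2$. Since $A_\theta-A_0=v_\theta\xi+\xi v_\theta+v_\theta^2$, we get
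$$\operatorname{Tr}(A_\theta-A_0)x_k^*=\langle x_k\xi+\xi x_k,v_\theta\rangle+o(1)=c_I\langle e_k,v_\theta\rangle+o(1).$$
Lemma 9 and (9) prove the claim.

By (1)–(3), the affinities of $\mathcal G_{\mu^\varepsilon}$ approach the limiting affinities of $\mathcal E_n$ as $\varepsilon\to0$. Theorem 4 gives
$$\lim_{\varepsilon\to0}\limsup_n\Delta(\mathcal E_n,\mathcal G_{\mu^\varepsilon})=0.$$
So $\mathcal E_n$ converges to $\lim_\varepsilon\mathcal G_{\mu^\varepsilon}$, which depends only on $\mu$. If $\mu$ has finite support in $[0,1)$, this limit is $\mathcal G_\mu$, because $\Phi(q,z)$ is continuous in trace norm.

**Step 2: every measure occurs.** For $0\le q<1$, take $n$ copies of the qubit states
$$\rho_\theta=e^{K_\theta/\sqrt n}\,\frac{\operatorname{diag}(1,q)}{1+q}\,e^{-K_\theta/\sqrt n},\qquad K_\theta=w_\theta|1\rangle\langle0|-\bar w_\theta|0\rangle\langle1|,\quad w_0=0.\tag{10}$$
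Here $L_n=O(1/n)$ and $\mu_n^{\theta\theta'}\to(1-\sqrt q)^2(1+q)^{-1}\bar w_\theta w_{\theta'}\delta_q$. Products of such arrays and a diagonal argument give, for every $\mu\in\mathcal M$, a bounded null array with $L_n\to0$ and $\mu_n\to\mu$. Define $\mathcal G_\mu$ to be its limit.

Suppose that $\mu^{(k)}\to\mu$. Choose a sufficiently late row of the array for each $\mu^{(k)}$. These rows form an array for $\mu$, so Step 1 gives $\mathcal G_{\mu^{(k)}}\to\mathcal G_\mu$. This proves (a).

Bounded sets in $\mathcal M$ are relatively compact. Hence Step 1 and (a) show that $L_n\to0$ implies $\Delta(\mathcal E_n,\mathcal G_{\mu_n})\to0$. Each $\mathcal G_{\mu_n}$ is in turn a limit of finite Gaussian experiments.

**Step 3: necessity.** For two states, let $a=\rho^{1/4}$ and $b=\sigma^{1/4}$. Put
$$(Q_1,Q_2,Q_3,Q_4)=(\operatorname{Tr}a^3b,\ \operatorname{Tr}ab^3,\ \operatorname{Tr}a^2b^2,\ \operatorname{Tr}abab),\qquad t_i=1-Q_i\ge0.$$
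Expanding gives
$$\operatorname{Tr}(a-b)^4=4t_1+4t_2-4t_3-2t_4.$$
Convexity of $s\mapsto\operatorname{Tr}\rho^s\sigma^{1-s}$ gives $t_1+t_2\le2t_3$. The display is nonnegative, so also $t_4\le2t_3$. Thus every $t_i$ is at most $2t_3=\|\rho^{1/2}-\sigma^{1/2}\|_2^2$.

The $Q_i$ are multiplicative. For the pair $(0,\theta)$ of a bounded null array, they therefore stay bounded away from zero, and
$$\log\frac{Q_3^4Q_4^2}{Q_1^4Q_2^4}=\sum_j\operatorname{Tr}\bigl(\rho_{\theta j}^{1/4}-\rho_{0j}^{1/4}\bigr)^4+O\Bigl(\sum_jh_j^4\Bigr).$$
By (F2) and Step 2, the left side vanishes for every finite Gaussian experiment. If $\Delta(\mathcal E_n,\mathcal F_n)\to0$ with $\mathcal F_n$ finite Gaussian, then (F2) shows that it tends to zero for $\mathcal E_n$. Hence $L_n\to0$. ∎

### 3.4. Proof of the decomposition theorem

**Step 1: locating the jumps.** Apply Lemma 8 at each site and take direct sums. The three bounds add over the sites.

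Pass to a subsequence along which $\kappa_n(\tau)=\sum_\theta\|v_\theta E_\tau\|_2^2$ converges to some $\kappa(\tau)$ for every $\tau$. Let $\kappa_0=\sup_\tau\kappa(\tau)$. Choose $\tau=\tau_n\to0$ so slowly that
$$\kappa_n(\tau)\to\kappa_0,\qquad\kappa_n(\tau^5)\to\kappa_0,\qquad\tau^{-6}\max_jh_j^2\to0.$$
Write $E=E_\tau$ and $F=F_\tau$. Then $\|\xi F\|_2=O(\tau^{-3/2})$ and $(1-F)\xi F\approx0$. Also $v_\theta(1-E)\approx v_\theta(1-E_{\tau^5})$.

Lemma 7, with $\varepsilon=\tau^2$ and $\|y\|_4=O(\tau^{5/4})$, gives block-diagonal operators $x_\theta$, with $x_0=0$, such that
$$v_\theta(1-E)\approx x_\theta\xi,\qquad\|x_\theta\|\le2\tau^2.$$
In particular $x_\theta\xi F\approx0$. Since $E\le F$, it follows that
$$v_\theta F\approx v_\theta E,\qquad v_\theta(1-F)\approx x_\theta\xi.\tag{11}$$

Define
$$c_\theta=FA_\theta^{1/2}F,\qquad b_\theta=(1-F)A_\theta^{1/2}(1-F),\qquad\nu_\theta=c_\theta^2.$$
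The sequence $\nu$ is tight. Indeed, $\nu_\theta^{1/2}-\nu_0^{1/2}=Fv_\theta F$. For fixed $\tau'$ and large $n$, we have $E_{\tau'}\le F$ and $\operatorname{Tr}\nu_0E_{\tau'}\le\|\xi F_{\tau'}\|_2^2=O(1)$. By (11),
$$\limsup_n\sum_\theta\|Fv_\theta F(1-E_{\tau'})\|_2^2\le\kappa_0-\kappa(\tau'),$$
and the right side is small for small $\tau'$.

**Step 2: absorbing the coherences.** The blocks between $F$ and $1-F$ need not be negligible. They belong to the Gaussian part. Put
$$\Gamma_\theta=Fx_\theta(1-F),\qquad U_\theta=e^{\Gamma_\theta-\Gamma_\theta^*},\qquad g_\theta=U_\theta b_\theta U_\theta^*.$$
By (11) and $F\xi(1-F)\approx0$,
$$FA_\theta^{1/2}(1-F)\approx Fx_\theta\xi(1-F)\approx\Gamma_\theta b_\theta,$$
and these operators are bounded in $\|\cdot\|_2$. Since $\Gamma_\theta^*b_\theta=0$ and $\|\Gamma_\theta\|\to0$, we get $(U_\theta-1)b_\theta\approx\Gamma_\theta b_\theta$. Moreover $\|U_\theta-1\|\,\|c_\theta\|_2=O(\tau^{1/2})$. Therefore
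$$g_\theta\approx b_\theta+\Gamma_\theta b_\theta+b_\theta\Gamma_\theta^*\approx A_\theta^{1/2}-c_\theta,\qquad U_\theta c_\theta U_\theta^*\approx c_\theta.\tag{12}$$

At site $j$, both $p_{\theta j}:=\operatorname{Tr}\nu_{\theta j}$ and $1-\|g_{\theta j}\|_2^2$ are nonnegative and at most $2\|\rho_{\theta j}^{1/2}F_j\|_2^2\le C\tau^{-3}h_j^2$. So the sums of their squares over $j$ tend to zero. Define states $\gamma_{\theta j}=g_{\theta j}^2/\|g_{\theta j}\|_2^2$, and let $\gamma_\theta=\bigoplus_j\gamma_{\theta j}$. Then
$$\gamma_\theta^{1/2}\approx g_\theta\approx\bigoplus_j(1-p_{\theta j})^{1/2}\gamma_{\theta j}^{1/2}.\tag{13}$$

Put $x'_\theta=\frac12(1+F)x_\theta$. From (11)–(13) and $\|\xi-\gamma_0^{1/2}\|_2=O(\tau^{-3/2})$, we obtain
$$\gamma_\theta^{1/2}-\gamma_0^{1/2}\approx v_\theta-Fv_\theta F\approx x_\theta'\gamma_0^{1/2}+\gamma_0^{1/2}x_\theta'^*.\tag{14}$$
Thus $(\gamma_{\theta j})$ is a bounded null array. It is diffuse, because
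$$\|x'_\theta\gamma_0^{1/4}\|_4^4\le\|x'_\theta\|^2\,\|x'_\theta\gamma_0^{1/2}\|_2^2\to0.$$
By Section 3.3, its product experiment $\mathcal E_n^\gamma$ converges to some $\mathcal G_\mu$ along a further subsequence.

**Step 3: recombining the two parts.** Let $\tilde\rho_{\theta j}=(1-p_{\theta j})\gamma_{\theta j}+\nu_{\theta j}$. Consider the row operators
$$S=\Bigl(\bigoplus_j(1-p_{\theta j})^{1/2}\gamma_{\theta j}^{1/2},\ c_\theta\Bigr),\qquad T=(U_\theta b_\theta U_\theta^*,\ U_\theta c_\theta U_\theta^*).$$
By (12) and (13), $S\approx T$. Since $b_\theta c_\theta=0$, (F1) gives
$$\bigoplus_j\tilde\rho_{\theta j}^{1/2}=(SS^*)^{1/2}\approx(TT^*)^{1/2}=U_\theta(b_\theta+c_\theta)U_\theta^*\approx A_\theta^{1/2}.$$
The affinity of $\bigotimes_j\tilde\rho_{\theta j}$ and $\bigotimes_j\rho_{\theta j}$ thus tends to one, and their trace distance tends to zero.

Now start from $\mathcal E_n^\gamma\otimes\mathcal P(\nu)$ and sort the Poisson particles by site. Whenever exactly one particle has site label $j$, substitute it for the $j$th system. Discard the other particles. The output is a product state whose $j$th factor is
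$$(1-p_{\theta j}e^{-p_{\theta j}})\gamma_{\theta j}+e^{-p_{\theta j}}\nu_{\theta j}.$$
This is within $2p_{\theta j}^2$ of $\tilde\rho_{\theta j}$ in trace norm. Hence $d(\mathcal E_n^\gamma\otimes\mathcal P(\nu),\mathcal E_n)\to0$.

For $v=v_\theta-v_{\theta'}$ we have $\|v\|_2^2=\|v-FvF\|_2^2+\|FvF\|_2^2$. By (1), (4) and (14), the two experiments have asymptotically equal affinities. Theorem 4 now gives (5).

For the converse, take $N$ copies of the states $(1-\operatorname{Tr}\nu_\theta/N)\oplus\nu_\theta/N$ on $\mathbb C\oplus\mathcal K$. This is equivalent to receiving a binomial number of particles, so it converges to $\mathcal P(\nu)$ as $N\to\infty$. The sum $\sum_jh_j^2$ tends to $\sum_\theta\|\nu_\theta^{1/2}-\nu_0^{1/2}\|_2^2$. Take $N$ large enough for each $\nu_n$, and append the qubit array for $\mu$. ∎

## 4. The case of two hypotheses

Let $\Theta=\{0,1\}$, so that $\mu$ is a finite positive measure on $[0,1]$. For $0<\operatorname{Re}s<1$, put
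$$k_s(q)=\frac{(1-q^s)(1-q^{1-s})}{(1-\sqrt q)^2},\qquad k_s(0)=1,\quad k_s(1)=4s(1-s).$$

**Theorem 10.**

(a) *The Chernoff function $s\mapsto\operatorname{Tr}\rho_0^s\rho_1^{1-s}$ of $\mathcal G_\mu$ equals $\exp(-\int k_s\,d\mu)$ on $(0,1)$, and it determines $\mu$. A bounded null array with $L_n\to0$ converges in Le Cam distance if and only if its Chernoff functions converge pointwise.*

(b) *Suppose that $(\nu_n)$ and $(\nu_n')$ are tight and that*
$$\Delta\bigl(\mathcal G_\mu\otimes\mathcal P(\nu_n),\ \mathcal G_{\mu'}\otimes\mathcal P(\nu_n')\bigr)\to0.$$
*Then $\mu=\mu'$, and $\beta_{\mathcal P(\nu_n)}(\varepsilon)-\beta_{\mathcal P(\nu_n')}(\varepsilon)\to0$ for every $\varepsilon\in(0,1)$.*

(c) *A function on $(0,1)$ is the pointwise limit of the error curves of a null array, bounded or not, if and only if it is a pointwise limit of error curves of Poisson experiments.*

*Proof of (a).* For one qubit in (10),
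$$1-\operatorname{Tr}\rho_0^s\rho_1^{1-s}=\sin^2(|w_1|/\sqrt n)\,\frac{(1-q^s)(1-q^{1-s})}{1+q}.$$
The formula follows from this, (F2) and Theorem 2. By analytic continuation, the Chernoff function determines $\int k_{1/2+iu}\,d\mu$ for real $u$, where
$$k_{1/2+iu}(q)=1+\frac{2\sqrt q\,(1-\cos(u\log q))}{(1-\sqrt q)^2}\le1+4u^2.\tag{15}$$
Uniqueness in the classical Lévy–Khintchine formula determines $\mu$ on $(0,1]$. The value at $u=0$ gives the total mass. The last assertion follows from Theorem 2 and compactness.

*Proof of (c).* Let $\rho_\theta$ be as in (10). From $\mathcal P((n+n^{2/3})\rho_\theta)$ we obtain $n$ copies of $\rho_\theta$, with probability tending to one, by discarding particles. The affinities have the same limit, so Theorem 4 makes the two experiments asymptotically equivalent. Hence, for every $\mu$,
$$\mathcal P(G_n)\to\mathcal G_\mu,\tag{16}$$
where $G_n$ is a direct sum of multiples of qubit pairs (10), with $q>0$ and with rotation angles tending uniformly to zero.

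Together with Theorem 3, this proves necessity for bounded arrays. For an unbounded array the limiting curve is zero, which is also the limit for the scalar intensities $(0,n)$. Sufficiency follows from the binomial construction at the end of Section 3.4.

*Proof of (b).* Fix a real $\psi\in C_c^\infty(0,\infty)$. For a pair $B=(B_0,B_1)$ of positive semidefinite matrices, put $X_t=\psi(B_1/t)-\psi(B_0/t)$. Define a measure $\pi_B$ on $[-2\|\psi\|_\infty,2\|\psi\|_\infty]$ by
$$\int f\,d\pi_B=\int_0^\infty\operatorname{Tr}X_t^2f(X_t)\,dt.$$
It is additive under direct sums, and it plays the part of Khintchine's canonical measure. We show that the Gaussian part is its atom at zero.

Let $\hat\psi(s)=\int_0^\infty\psi(x)x^{-s-1}dx$. By Plancherel's theorem,
$$K_\psi(q):=\frac{\int_0^\infty(\psi(1/t)-\psi(q/t))^2dt}{(1-\sqrt q)^2}=\frac1{2\pi}\int|\hat\psi(\tfrac12+iu)|^2k_{1/2+iu}(q)\,du.$$
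By (15), this function extends continuously to $[0,1]$. Expanding in the eigenprojectors of $B_0$ and $B_1$ gives
$$\int_0^\infty\|X_t\|_2^2dt=\sum_{\lambda\ne\lambda'}\operatorname{Tr}(\Pi^0_\lambda\Pi^1_{\lambda'})(\sqrt\lambda-\sqrt{\lambda'})^2K_\psi\Bigl(\frac{\min(\lambda,\lambda')}{\max(\lambda,\lambda')}\Bigr)\le C_\psi\|B_1^{1/2}-B_0^{1/2}\|_2^2.\tag{17}$$
After a sufficiently small perturbation, we may assume that all intensities are positive definite.

*The Gaussian part gives an atom.* For $G_n$ in (16), the rotation angles tend to zero, so $\sup_t\|X_t\|\to0$. By (17),
$$\pi_{G_n}\to2\Bigl(\int K_\psi\,d\mu\Bigr)\delta_0.\tag{18}$$

*A tight sequence gives no atom at zero.* Apply Lemma 8 to $\xi=\nu_{n0}^{1/2}$ and $v=\nu_{n1}^{1/2}-\xi$. For any projector $e$, we have $\|\xi^{1/2}e\|_4^4\le\operatorname{Tr}\nu_{n0}e$. Inserting $e+(1-e)$ and using Hölder's inequality gives
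$$\|v(1-E_\tau)\|_2^2=\langle v,v(1-E_\tau)\rangle\le C\bigl(\|v(1-e)\|_2+(\tau\operatorname{Tr}\nu_{n0}e)^{1/4}\bigr).$$
By tightness, for a fixed small $\tau$ and all large $n$, both $\|v(1-F_\tau)\|_2$ and $\|(1-F_\tau)\xi F_\tau\|_2$ are as small as we wish.

Replace $\nu_{n\theta}^{1/2}$ by $(1-F_\tau)\xi(1-F_\tau)+F_\tau\nu_{n\theta}^{1/2}F_\tau$, and let $\tilde X_t$ be the resulting difference. Given $\varepsilon>0$, we can by (17) arrange that $\int\|X_t-\tilde X_t\|_2^2dt\le\varepsilon^2$. The common first block cancels in $\tilde X_t$. The second block is bounded in $\|\cdot\|_2$, so $\int\|\tilde X_t\|_1dt\le C_\tau$. Therefore
$$\pi_{\nu_n}([-a,a])=\int\langle X_t,X_t1_{|X_t|\le a}\rangle\,dt\le C\varepsilon+aC_\tau.$$
No weak limit of $\pi_{\nu_n}$ has an atom at zero.

*The measure is an asymptotic invariant.* For a word of length $k$, the Hellinger transform of $\mathcal P(B)$ is $e^{-\Psi_B}$, where
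$$\Psi_B(s)=\sum_ls_l\operatorname{Tr}B_{\theta_l}-\operatorname{Tr}B_{\theta_1}^{s_1}\cdots B_{\theta_k}^{s_k}.$$
With $h=\|B_1^{1/2}-B_0^{1/2}\|_2$, the Appendix proves
$$|\Psi_B(s)|\le C_kh^2\prod_l|1+s_l|^2.\tag{19}$$

Let $B=G_n\oplus\nu_n$ and $B'=G_n'\oplus\nu_n'$. By Lemma 5 and (19), every locally uniform subsequential limit of $\Psi_B-\Psi_{B'}$ is a constant in $2\pi i\mathbb Z$. Choose real $s$ so that all exponents become equal after cyclically adjacent equal letters are merged. At this point both functions are real. So $\Psi_B-\Psi_{B'}\to0$.

For $k\ge2$, expand $\int\operatorname{Tr}X_t^k\,dt$ into signed words and apply the Mellin formula (20) of the Appendix. The terms $s_l\operatorname{Tr}B_{\theta_l}$ cancel on summing over any letter other than the $l$th. Thus every moment of $\pi_B$ is a fixed integral of the functions $\Psi_B$ against rapidly decreasing weights. By (19) and dominated convergence, the moments of $\pi_B-\pi_{B'}$ tend to zero.

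Pass to weak limits and compare the atoms at zero. By (18), $\int K_\psi\,d\mu=\int K_\psi\,d\mu'$ for every $\psi$. Take
$$\psi(x)=T^{-1/2}\sqrt x\cos(u\log x)\,\chi(T^{-1}\log x)$$
with a fixed smooth bump $\chi$, and let $T\to\infty$. This gives $\int k_{1/2+iu}\,d\mu=\int k_{1/2+iu}\,d\mu'$ for all $u$. As in (a), $\mu=\mu'$.

We may now take $G_n=G_n'$. Then $\Psi_{\nu_n}-\Psi_{\nu_n'}\to0$, so the Poisson factors match. Their error curves agree asymptotically by Lemma 6 and the duality formula
$$\beta(\varepsilon)=\max_{0\le c\le1/\varepsilon}\{c(1-\varepsilon)-\operatorname{Tr}(c\rho_0-\rho_1)_+\}.\qquad∎$$

## 5. Local asymptotic normality

For i.i.d. models, Theorem 2 needs only the analogue of differentiability in quadratic mean.

**Corollary 11.** *Let $\rho_u$, for $u$ near $0$ in $\mathbb R^p$, be states on a separable Hilbert space. Suppose that*
$$\Bigl\|\rho_u^{1/2}-\rho_0^{1/2}-\sum_au_aV_a\Bigr\|_2=o(|u|)$$
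*for some Hilbert–Schmidt operators $V_a$. Define a $p\times p$ matrix measure $M$ by (3), with $\rho_0$ and the $V_a$ in place of $A_0$ and the $v_\theta$. Let $\mathcal F_n$ be finite Gaussian models, with displacements linear in $u$, whose spectral measures converge to $u^{\mathsf T}Mu'$. Such models always exist. Then, for every compact $K\subset\mathbb R^p$,*
$$\Delta\bigl((\rho_{u/\sqrt n}^{\otimes n})_{u\in K},\ \mathcal F_n|_K\bigr)\to0.$$

*Proof.* The models $\mathcal F_n$ are obtained by approximating $M$ with measures of finite support in $[0,1)$.

Fix $u$, and let $V=\sum_au_aV_a$. Positivity of $\rho_{\pm tu}^{1/2}$ forces the compression of $V$ to $\ker\rho_0$ to vanish. So for every $\varepsilon>0$ there is a Hermitian $y$ of finite rank with $\|V-y\rho_0^{1/4}-\rho_0^{1/4}y\|_2\le\varepsilon$.

For small $t>0$, the operator $S=\rho_0^{1/4}+ty$ satisfies $\|\rho_{tu}^{1/2}-S^2\|_2\le2\varepsilon t$ and $\|S_-\|_4\le t\|y\|_4$. By (F1),
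$$\|\rho_{tu}^{1/4}-\rho_0^{1/4}\|_4\le\sqrt{2\varepsilon t}+3t\|y\|_4.$$
The left side is therefore $o(\sqrt t)$, which gives $L_n\to0$. Theorem 2 proves the assertion for finite $K$.

By (1), (2) and (F1), in both models the trace distance between the states at $u$ and $u'$ is at most $C|u-u'|+o(1)$, uniformly on $K$. Channels that work on a fine finite net therefore work on all of $K$. ∎

Degenerate spectra, arbitrary rank and infinite dimension are all allowed. Unlike [22], we obtain no rate of convergence and no explicit growing neighbourhood.

## 6. Concluding remarks

Our results complement Li's theorem [26], which concerns diverging information. With bounded information, the Nussbaum–Szkoła law still determines the limit for two hypotheses when $L_n\to0$, by Theorem 10(a). The example in the Introduction shows that this law cannot decide whether $L_n\to0$. The missing quantity is the four-letter trace $\operatorname{Tr}(\rho^{1/4}\sigma^{1/4})^2$.

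Uniqueness of $\mu$ fails for three hypotheses. The coherent states with amplitudes $(0,1,i\pi)$ and $(0,1,-i\pi)$ have the same Gram matrix, and hence define the same experiment. Their spectral measures differ.

Theorem 4 also applies outside limit theory. Since $a^n-a^{n+k}\le k/n$ for $0\le a\le1$, it shows that $n$ copies of an unknown member of a known finite family can be turned into $n+o(n)$ copies with vanishing error. For a fixed number of states, the convergence is uniform over all families in all dimensions.

Two questions remain open here. We give no rates of convergence. Also, the Poisson factor in Theorem 3 is an accompanying sequence, and we have not identified its limit as a Poisson experiment over a von Neumann algebra, in the spirit of [6].

## Appendix: Proof of lemmas

For $\psi\in C_c^\infty(0,\infty)$, Mellin inversion reads $\psi(x)=(2\pi i)^{-1}\int\hat\psi(s)x^sds$ along any vertical line. The function $\hat\psi$ decreases rapidly on such lines. Let $B_1,\dots,B_k$ be positive trace-class operators. Expanding the first $k-1$ factors and then integrating in $t$ gives
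$$\int_0^\infty\operatorname{Tr}\prod_{l=1}^k\psi(B_l/t)\,dt=\int_{\operatorname{Re}s_l=1/k}\ \prod_{l=1}^k\hat\psi(s_l)\ \operatorname{Tr}\prod_{l=1}^kB_l^{s_l}\ \frac{ds_1\cdots ds_{k-1}}{(2\pi i)^{k-1}},\tag{20}$$
where $s_k=1-s_1-\dots-s_{k-1}$. The integration over all scales is modelled on the trace used by Haagerup [16].

**Proof of Lemma 5.** As in Section 3.2, assume that $\Lambda$ is a partial trace and that the states are finite-dimensional and faithful. A prime marks an object formed from the reduced states.

We begin with the resolvent argument of [29, 5]. Fix two members $\rho,\sigma$ of the experiment. Put $\mathsf DX=\rho X\sigma^{-1}$ and $JX=(X\sigma'^{-1/2}\otimes1)\sigma^{1/2}$. Then $J$ is an isometry, $J\sigma'^{1/2}=\sigma^{1/2}$ and $J^*\mathsf DJ=\mathsf D'$. For $r>0$, let
$$d_r=(\mathsf D+r)^{-1}\sigma^{1/2}-J(\mathsf D'+r)^{-1}\sigma'^{1/2}.$$
Expanding gives
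$$\langle d_r,(\mathsf D+r)d_r\rangle=\langle\sigma^{1/2},(\mathsf D+r)^{-1}\sigma^{1/2}\rangle-\langle\sigma'^{1/2},(\mathsf D'+r)^{-1}\sigma'^{1/2}\rangle.$$
Since $\sqrt x=\pi^{-1}\int_0^\infty r^{1/2}(r^{-1}-(x+r)^{-1})\,dr$, we obtain
$$\frac1\pi\int_0^\infty r^{3/2}\|d_r\|_2^2\,dr\le\operatorname{aff}(\rho',\sigma')-\operatorname{aff}(\rho,\sigma)\to0.$$
The derivative of $d_r$ has norm at most $2/r^2$, so $d_r\approx0$ for every $r$. The functions $(x+r)^{-1}$ span a dense subspace of $C_0[0,\infty)$. Hence, for $f\in C_c^\infty(0,\infty)$,
$$K_f\sigma^{1/2}\approx(K_f'\otimes1)\sigma^{1/2},\qquad K_f:=\sum_{\lambda,\lambda'}f(\lambda/\lambda')\Pi^\rho_\lambda\Pi^\sigma_{\lambda'}=\frac1{2\pi i}\int\hat f(s)\rho^s\sigma^{-s}ds.\tag{21}$$
These are smooth versions of the operator whose range defines Li's test [26]. Integration along $\operatorname{Re}s=0$ shows that $\|K_f\|\le C_f$, independently of the states. Also,
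$$K_f\sigma^{1/2}=\rho^{1/2}K_{\tilde f},\qquad\tilde f(x)=x^{-1/2}f(x).\tag{22}$$

Now fix a word and functions $f_1,\dots,f_{k-1}$. Let $K_l$ be the operator (21) for $f_l$ and the pair $(\rho_{\theta_l},\rho_{\theta_{l+1}})$. By (22), the product $K_{l+1}\cdots K_{k-1}\rho_{\theta_k}^{1/2}$ equals $\rho_{\theta_{l+1}}^{1/2}$ times a uniformly bounded operator. So (21) lets us replace $K_1,K_2,\dots$ in turn by $K_1'\otimes1,K_2'\otimes1,\dots$. This yields
$$\operatorname{Tr}K_1\cdots K_{k-1}\rho_{\theta_k}-\operatorname{Tr}K_1'\cdots K_{k-1}'\rho_{\theta_k}'\to0.$$
By the integral in (21), this says that
$$\int_{\operatorname{Re}s_l=1/k}\ \prod_{l<k}\hat f_l(s_1+\dots+s_l)\,\bigl(H_{\mathcal E_n}(s)-H_{\Lambda_n\mathcal E_n}(s)\bigr)\,ds_1\cdots ds_{k-1}\to0.$$
These weights span a dense subspace of $L^1$. Every locally uniform subsequential limit of $H_{\mathcal E_n}-H_{\Lambda_n\mathcal E_n}$ therefore vanishes on the set of integration, and hence on the whole tube. Montel's theorem gives matching.

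If $\Delta(\mathcal E_n,\mathcal F_n)\to0$, then the affinities agree asymptotically by (F2). Apply the first assertion to channels that carry $\mathcal E_n$ to within $o(1)$ of $\mathcal F_n$. ∎

**Proof of Lemma 6.** Assume that $\sum_\theta|c_\theta|\le1$, and let $S=\sum_\theta c_\theta\rho_\theta$. Write $N(Y;a)$ for the number of eigenvalues of $Y$ above $a>0$. Then $\int_0^\infty N(S/t;a)\,dt=a^{-1}\operatorname{Tr}S_+$.

For $L\ge2$, choose $\psi\in C_c^\infty(0,\infty)$ with $0\le\psi(x)\le x$ and $\psi(x)=x$ on $[1/L,L]$. Put $Y_t=\sum_\theta c_\theta\psi(\rho_\theta/t)$. Then $S/t-Y_t$ is the sum of an operator of norm at most $1/L$ and an operator of rank at most $r(t)=\sum_\theta N(\rho_\theta/t;L)$. Here $\int r(t)\,dt=|\Theta|/L$. By the min–max principle, for $1\le a\le2$,
$$N(S/t;a+1/L)-r(t)\le N(Y_t;a)\le N(S/t;a-1/L)+r(t).$$
Let $g(y)=\min\{(y-1)_+,1\}$. Integrating over $t>0$ and $a\in[1,2]$ gives
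$$\Bigl|\int_0^\infty\operatorname{Tr}g(Y_t)\,dt-(\log2)\operatorname{Tr}S_+\Bigr|\le\frac{|\Theta|+2}L.$$

Since $g$ vanishes near zero, for every $\varepsilon>0$ there is a polynomial $P$ with $|g(y)-y^2P(y)|\le\varepsilon y^2$ for $|y|\le\|\psi\|_\infty$. Also $\int\operatorname{Tr}Y_t^2\,dt\le\int\psi(1/t)^2dt$. Thus $\operatorname{Tr}S_+$ is approximated, uniformly over all experiments, by finite linear combinations of the integrals (20). For matching sequences these integrals agree asymptotically, by dominated convergence. ∎

**Proof of Lemma 7.** Put $u=w\xi$, and let $f$ project onto the positive eigenspace of $u^*u-\varepsilon^2\xi^2$. Then $\varepsilon\|\xi f\|_2\le\|uf\|_2$. Since $\|\xi^{1/2}f\|_4^4=\|f\xi f\|_2^2\le\|\xi f\|_2^2$, we get
$$\|uf\|_2\le\|r\|_2+\|y\|_4(\|u\|_2/\varepsilon)^{1/2}.$$
Let $P$ project onto the range of $\xi(1-f)$. The definition of $f$ gives $\|wP\|\le\varepsilon$. Take $x=wP$ in general, and $x=wP+Pw(1-P)$ if $w$ is Hermitian. In both cases $\|x\|\le2\varepsilon$ and $(x-w)\xi(1-f)=0$. Therefore
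$$\|(x-w)\xi\|_2\le2\varepsilon\|\xi f\|_2+\|uf\|_2\le3\|uf\|_2.\qquad∎$$

**Proof of Lemma 8.** For $l\in\mathbb Z$, let $P_l$ be the spectral projector of $\xi^2$ for $[e^l,e^{l+1})$. Put
$$R=\sum_le^{-l}P_l\Bigl(\sum_\theta v_\theta^2\Bigr)P_l,\qquad E_\tau=1_{(\tau,\infty)}(R).$$
Let $y=v_\theta(1-E_\tau)\xi^{-1/2}$ and $y_l=yP_l$. Then $\|y_l\|^2\le\tau e^{l/2}$ and $\|y_l\|_2^2\le e^{-l/2}\|v_\theta P_l\|_2^2$. Hence
$$\|y\|_4^4=\sum_{l,l'}\|y_l^*y_{l'}\|_2^2\le2\sum_l\|y_l\|_2^2\sum_{l'\le l}\|y_{l'}\|^2\le6\tau h^2.$$

For $F_\tau$ we borrow the construction from the Weyl–von Neumann theorem. Divide each $[e^l,e^{l+1})$ into $\tau^{-2}$ intervals of equal logarithmic length, with spectral projectors $P_{lk}$. Let $F_\tau$ project onto the sum of the ranges of all the $P_{lk}E_\tau$. It dominates $E_\tau$ and commutes with every $P_{lk}$. Since $\tau\sum_le^l\operatorname{rank}(P_lE_\tau)\le h^2$, we get
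$$\|\xi F_\tau\|_2^2\le\tau^{-2}\sum_le^{l+1}\operatorname{rank}(P_lE_\tau)\le3\tau^{-3}h^2.$$
Let $\bar\xi$ be obtained by rounding $\xi$ down on each of the small intervals. It commutes with $F_\tau$ and with $\xi$, and $0\le\xi-\bar\xi\le\tau^2\xi$. Thus
$$\|(1-F_\tau)\xi F_\tau\|_2\le\|(\xi-\bar\xi)F_\tau\|_2\le\tau^2\|\xi F_\tau\|_2.\qquad∎$$

**Proof of Lemma 9.** We may pass to subsequences. Subtract from each block of $x_k$ its mean under $\rho_{0j}$. This preserves the hypotheses. Assume that the quadratic form on the left of (6) converges.

We first arrange equality in (6). In terms of the $2r$ Hermitian real and imaginary parts of the $x_k$, the deficit is a positive semidefinite matrix. Write it as the Gram matrix of vectors $\phi_a$ orthogonal to a unit vector $|0\rangle$. Append $n$ auxiliary sites in the state $|0\rangle$. On each of them, let the $a$th Hermitian part be $(|\phi_a\rangle\langle0|+|0\rangle\langle\phi_a|)/\sqrt n$. The limiting second moments of $x_k,x_k^*$ are now those of $b_k^*,b_k$ in the thermal state.

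For $\zeta\in\mathbb C^r$, let $a=\sum_k(\zeta_kx_k-\bar\zeta_kx_k^*)$, with blocks $a_j$, and put $U_n(\zeta)=\bigotimes_je^{a_j}$. Define $a'$ from $\zeta'$ in the same way. Taylor expansion gives
$$\operatorname{Tr}\rho_{\theta j}e^{-a_j}e^{a_j'}=1+\operatorname{Tr}\rho_{\theta j}\bigl(a_j'-a_j+\tfrac12a_j^2+\tfrac12a_j'^2-a_ja_j'\bigr)+r_j,$$
where
$$\sum_j|r_j|\le C(\|a\|+\|a'\|)\bigl(\|aA_\theta^{1/2}\|_2^2+\|a'A_\theta^{1/2}\|_2^2\bigr)\to0.$$
Since $av_\theta\approx0$, the summed second moments are asymptotically independent of $\theta$. By centering,
$$|\operatorname{Tr}\rho_{\theta j}a_j|\le h_j\bigl(\|a_j\rho_{\theta j}^{1/2}\|_2+\|a_j\rho_{0j}^{1/2}\|_2\bigr).$$
So the deviations of the factors from $1$ tend uniformly to zero and have bounded absolute sum.

Let $\rho_\theta$ be the product state, $\Phi_\theta$ the target state, and $W$ the $r$-mode Weyl operator. Multiplying over the sites, as in the central limit theorem of [11], gives
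$$\operatorname{Tr}\rho_\theta U_n(\zeta)^*U_n(\zeta')\to\operatorname{Tr}\Phi_\theta W(\zeta)^*W(\zeta').\tag{23}$$

To obtain a channel, we use the averaging method for approximate representations [13, 9]. Write $W(\zeta)W(\eta)=c(\zeta,\eta)W(\zeta+\eta)$. The operators $(R(\eta)\phi)(\zeta)=c(\zeta,\eta)\phi(\zeta+\eta)$ on $L^2(\mathbb C^r)$ satisfy the same relations. By the Stone–von Neumann theorem, $R$ is a multiple of $W$.

Let $g$ be a real Gaussian function of unit $L^2$ norm. Apply the isometry $\phi\mapsto g(\zeta)U_n(\zeta)\phi$, and keep only the oscillator factor of $L^2(\mathbb C^r)$. The resulting channel satisfies
$$\operatorname{Tr}\Lambda_n(\rho_\theta)W(\eta)=\int g(\zeta)g(\zeta+\eta)\,c(\zeta,\eta)\operatorname{Tr}\rho_\theta U_n(\zeta)^*U_n(\zeta+\eta)\,d\zeta.$$
By (23), this tends to $e^{-\varepsilon|\eta|^2}\operatorname{Tr}\Phi_\theta W(\eta)$, where $\varepsilon$ is as small as we wish when $g$ is wide. The limit is the characteristic function of $\Phi_\theta$ with a small random displacement. Apply (F5), first as $n\to\infty$ and then as $\varepsilon\to0$. ∎

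**Proof of (19).** By continuity, assume that $B_0,B_1>0$. The function $\Psi_B(s)/\prod_l(1+s_l)^2$ is bounded and holomorphic on the closed tube. By the three-lines theorem, it suffices to bound it when $\operatorname{Re}s$ is a vertex of the simplex. By cyclicity, take the $k$th vertex.

Put $t_l=\operatorname{Im}(s_1+\dots+s_l)$, $u_l=B_{\theta_l}^{it_l}B_{\theta_{l+1}}^{-it_l}$ and $T=1+\max_l|t_l|$. Then $\prod_lB_{\theta_l}^{s_l}=u_1\cdots u_{k-1}B_{\theta_k}$. We use the scalar bounds
$$|x^{it}-1|\le C(1+|t|)|\sqrt x-1|,\qquad|x^{it}-1-it(x-1)|\le C(1+t^2)(\sqrt x-1)^2.$$
Expanding in the two eigenbases, the first bound gives
$$\|(u_l-1)B_\theta^{1/2}\|_2+\|B_\theta^{1/2}(u_l-1)\|_2\le CTh$$
for both values of $\theta$. Indeed, changing $\theta$ costs at most $2h$ in each term. Writing $B_1-B_0=(B_1^{1/2}-B_0^{1/2})B_1^{1/2}+B_0^{1/2}(B_1^{1/2}-B_0^{1/2})$, we get $|\operatorname{Tr}(u_l-1)(B_1-B_0)|\le CTh^2$. With the second scalar bound, this gives
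$$\operatorname{Tr}(u_l-1)B_{\theta_k}=it_l(\operatorname{Tr}B_{\theta_l}-\operatorname{Tr}B_{\theta_{l+1}})+O(T^2h^2).$$
Finally,
$$u_1\cdots u_{k-1}-1=\sum_l(u_l-1)+\sum_{l<l'}(u_l-1)u_{l+1}\cdots u_{l'-1}(u_{l'}-1).$$
Each term of the double sum has trace $O(T^2h^2)$ against $B_{\theta_k}$. Summation by parts now gives $\operatorname{Tr}\prod_lB_{\theta_l}^{s_l}=\sum_ls_l\operatorname{Tr}B_{\theta_l}+O(T^2h^2)$, as required. ∎
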